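# A Heavy Tail but No Power Law: The Delay Cost of Stable Saturation Throughput with Arbitrary Backoff Windows of Size at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the mean field approximation, an increasing backoff function keeps a positive throughput in large saturated networks only if its access delay has a power law tail. We ask how light the tail can be when the approximation is dropped and the contention windows are any sequence of integers that are at least 2. We show that the boundary lies between heavy and light tails. If the two-node delay $X$ satisfies $P(X>x)\le \exp(-cx/\ln\ln x)$ for large $x$, then the throughput tends to zero as the network grows. Conversely, we construct one non-monotone backoff function whose throughput is at least $1/4$ for every number of nodes and whose delay, for each fixed number of nodes, satisfies $P(X>x)\le\exp(-x^{1-o(1)})$. The mean field equations predict zero asymptotic throughput for this function. Its constants are very large, so it is a possibility result rather than a practical design.

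## I. INTRODUCTION

A backoff protocol is specified by the contention window $W_k=g(k)W_0$ that a packet uses after $k$ collisions. The backoff function $g$ is chosen without knowledge of the number $N$ of nodes. One would like the throughput to stay positive as $N$ grows, and long access delays to be rare.

The standard analysis, which goes back to Bianchi [2], assumes that all attempts collide independently with a common probability. In this mean field model, exponential backoff (EB) has stable throughput [3] but a power law delay [4], [5]. Bi and Zhang [1] extended this to a tradeoff for increasing backoff functions. Exponential growth gives stable throughput and a power law. Slower growth gives finite delay moments and vanishing throughput. Sun and Dai [6] developed related design criteria.

Bi and Zhang distinguish three kinds of delay: power law, heavy-tailed with all moments finite, and light-tailed. They place stable throughput in the first class. This conclusion uses both the approximation and the monotonicity of $g$, and neither is imposed by the channel. We therefore ask the following about the exact network.

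- **Q1:** Can a backoff function have stable throughput and light-tailed delay?
- **Q2:** If not, is a power law necessary, and how light can the tail be?

We know of no earlier answer to Q1. Exact studies of saturated networks [8], [9] concern the recurrence and metastability of EB. In the different model with infinitely many users and Poisson arrivals, every backoff protocol is unstable [11].

Several works bear on Q2. The mean field fixed point can fail to describe the steady state, because of bistability or oscillation [7]. Superlinear polynomial backoff is stable at every load below one with finitely many queued stations [10], but there a successful station transmits again immediately, which our model excludes. Non-monotone windows are known to help in clearing a single batch of packets [12]. Closest in form to our construction are the sequences of Goldberg and Lapinskas [11] that interleave constant and exponentially small transmission probabilities. These produce recurring quiet periods, which are an obstacle in their instability proof. We use quiet periods to obtain throughput.

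Our contributions are as follows. They assume saturated nodes, no retry limit, and windows of size at least 2.

- **C1:** The answer to Q1 is no. A two-node delay tail of at most $\exp(-cx/\ln\ln x)$ already forces the throughput to vanish as $N\to\infty$. No monotonicity or regularity of $g$ is needed.
- **C2:** A power law is not necessary. One non-monotone function, whose window is 2 except at a sparse set of stages, has throughput at least $1/4$ for all $N$ and delay tail at most $\exp(-x^{1-o(1)})$ for each fixed $N$.

Section II gives the model and Section III summarizes the results. Sections IV and V prove C1 and C2. Section VI concludes, and the appendices prove two lemmas.

## II. SYSTEM MODEL AND PRELIMINARIES

### A. Backoff protocol

Each of $N$ nodes always has a packet. A slot is a success if exactly one node transmits in it. The *stage* of a node is the number of collisions suffered by its current packet.

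After each transmission, a node whose new stage is $k$ draws a counter uniformly from $\{0,\dots,W_k-1\}$. As in [1], counters decrease in every slot. The waiting time to the next transmission is thus uniform on $\{1,\dots,W_k\}$. **Throughout, the $W_k$ are integers, $W_k\ge2$, and they do not depend on $N$.**

*Time $t$* means the end of slot $t$. The state records, for each node, its stage and the number $R\ge1$ of slots left in its window. Given the history of transmissions, the next transmissions of the nodes are independent, each uniform over that node's next $R$ slots. The state is therefore a Markov chain in which each node transmits with probability $1/R$.

### B. Throughput and medium access delay

In steady state, the throughput $S_N$ is the probability that a slot is a success. The delay $X$ of a typical packet is the number of slots from the previous success of its node to its own success. All slots have unit length. Unequal idle, success and collision lengths would change both quantities by bounded factors only.

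**Definition 1:** A backoff function is *throughput-stable* if the chain has a stationary distribution for every $N$ and $\liminf_{N}S_N>0$.

**Definition 2:** The delay is *light-tailed* if $E[e^{cX}]<\infty$ for some $c>0$, and *heavy-tailed* otherwise.

We measure the growth of a backoff function by its mean window
$$\overline W(K)=\frac1K\sum_{k<K}W_k .$$

### C. Steady state

Consider a node with $R$ slots left at time $t-2$. It is silent in slot $t$ if its next transmission is not in slot $t$ and any waiting time that it draws in slot $t-1$ is at least 2. Such a draw is at least 2 with probability at least $1/2$, whatever the outcome of slot $t-1$. Hence a given set of nodes is silent in slot $t$ with probability at least
$$\prod_i\bigl(1-p(R_i)\bigr),\qquad p(R)=\min\Bigl\{\frac{3}{2R},\frac34\Bigr\}. \tag{1}$$
This remains true if we condition on the next transmission times of the other nodes.

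**Lemma 1:** (a) From any state, a node that has just drawn its counter succeeds in that attempt with probability at least $4^{-N}$.

(b) There is at most one stationary distribution. If $W_k$ grows at most polynomially, it exists, and
$$P\bigl(X>K\overline W(K)\bigr)\le \exp(-4^{-N}K). \tag{2}$$

*Proof:* (a) The waiting time is at least 2 with probability at least $1/2$. In that case, by (1), the other nodes are silent with probability at least $4^{-(N-1)}$.

(b) From any state, the following has positive probability: all nodes transmit in slots $1,3,\dots,2N+1$, and node $i$ alone transmits in slot $2i$. The resulting state does not depend on the initial one, which gives uniqueness.

By (a), a packet spends at most $W_k\exp(-4^{-N}k)$ slots at stage $k$ in expectation. This is summable, and at most one packet is born per slot. The time averages of the law of the chain are therefore tight, and any limit point is stationary. Finally, $X>K\overline W(K)$ requires $K$ collisions, which gives (2). ∎

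## III. MAIN RESULTS

For the exact model with windows $W_k\ge2$, we prove the following.

- **A heavy tail is necessary.** No throughput-stable function has a two-node delay tail of at most $\exp(-cx/\ln\ln x)$ (Theorem 1).
- **A nearly exponential tail is attainable.** A non-monotone function has $S_N\ge1/4$ and delay tail at most $\exp(-4^{-N}xe^{-3(\ln\ln x)^{14}})$ for all $N$ and large $x$ (Theorem 2).
- **Very slow growth suffices on average.** Stability is impossible with $\overline W(K)=O(\ln\ln K)$ and possible with $\overline W(K)\le\exp(2(\ln\ln K)^{14})$ for large $K$ (Proposition 1 and Theorem 2). The criterion of [1] requires exponential growth.

## IV. ANALYSIS OF LIGHT-TAILED DELAY

**Theorem 1:** Let all $W_k\ge2$. Suppose that the two-node network has a stationary distribution and that, for some $c>0$, its delay satisfies $P(X>x)\le\exp(-cx/\ln\ln x)$ for all large $x$. Then every $N$-node network has a stationary distribution, and $S_N\to0$.

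We first turn the hypothesis into a bound on the mean window.

### A. From the delay tail to the mean window

**Lemma 2:** Under the hypothesis of Theorem 1, $\overline W(K)=O(\ln\ln K\cdot\ln\ln\ln K)$.

*Proof:* With positive probability, four consecutive slots carry a collision, a success of node 1, a success of node 2, and a collision. So a positive fraction $c_0$ of packets reach stage 1 together with the other node's packet.

Both nodes may then draw the waiting time $W_k$ at every stage $k=1,\dots,K-1$. Write $\overline W=\overline W(K)$. By the inequality of arithmetic and geometric means, for large $K$,
$$P\bigl(X>K\overline W/2\bigr)\ge c_0\prod_{k<K}W_k^{-2}\ge c_0\overline W^{-2K}.$$
Comparison with the hypothesis gives $\overline W\le C\ln\overline W\cdot\ln\ln(K\overline W)$. For large $K$ this forces $\overline W\le K$, and then $\overline W/\ln\overline W=O(\ln\ln K)$. ∎

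**Remark 1:** In [1], linear and sublinear polynomial backoff are classified as light-tailed on numerical evidence. Their mean windows grow like a power of $K$. By Lemma 2, their exact two-node delay is heavy-tailed.

### B. Collapse of the throughput

We use the maximal ergodic inequality [13]. For a stationary sequence $f_t\ge0$ and $a>0$,
$$a\,P\Bigl(\sup_{t\ge1}\frac{f_1+\dots+f_t}{t}\ge a\Bigr)\le E[f_1]. \tag{3}$$

**Proposition 1:** Suppose that $\overline W(K)\le\omega(K)$ for all $K$, where $\omega$ is nondecreasing, $\omega(K)=O(K)$, and $\sum_i1/\omega(2^{2^i})=\infty$. Then $S_N\to0$.

*Proof:* Since $W_k=O(k^2)$, stationary distributions exist. Suppose that $S_N\ge s>0$. We bound $N$ in terms of $s$ and the backoff function. Let $Z_t$ be the number of transmissions in slot $t$. We will show that every dyadic scale below $N$ contributes to the law of $Z_t$, and that these contributions cannot all fit.

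*Step 1: idle slots.* Let $R_i$ refer to time 0, and put $G=\sum_i1/R_i$. Given the state, slot 1 is a success with probability at most $Ge^{1-G}$. Hence $P(G\le G_0)\ge s/2$ for some $G_0=G_0(s)$.

By (1) and the bound $1-p\ge e^{-2p}$ for $p\le3/4$, slot 2 is idle with conditional probability at least $e^{-3G}$. So a slot is idle with probability at least $2\delta$, where $\delta=se^{-3G_0}/4$.

Let $\mathcal E$ be the event that, for every $t\ge1$, at least $\delta t$ of the slots $1,\dots,t$ are idle. Applying (3) to the indicator of a busy slot gives $P(\mathcal E)\ge\delta$.

*Step 2: many nodes succeed.* Fix $n$ with $n_0\le n<N$, where $n_0$ is large and does not depend on $N$. Slot 1 is idle on $\mathcal E$, so $P(\mathcal E,\,G>n/4)\le e^{-n/4}$.

Condition on a state at time 0 with $G\le n/4$. Let $\theta_i$ be the first transmission slot of node $i$. Put $M(t)=\sum_i\min\{1,t/R_i\}$, and let $v$ be the least integer with $M(v)\ge n$. Then $M(v)\le5n/4$. Define
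$$A=\{i:\theta_i\le2v\},\qquad \Gamma=\sum_i\frac{\min\{v,\theta_i\}}{R_i}.$$
Both $|A|$ and $\Gamma$ are sums of independent variables in $[0,1]$. We have $E|A|\le5n/2$ and $n/2\le E\Gamma\le5n/4$. Second moment bounds give
$$P(\Gamma<n/4)=O(1/n),\qquad E\bigl[|A|;\,|A|>3n\bigr]=O(1).$$

Let $V\le|A|$ count the nodes whose first transmission occurs by slot $v$ and succeeds. Put $c_t=\sum_i\mathbf 1\{\theta_i\ge t\}/R_i$. A node that has not yet transmitted does so in slot $t$ with probability at least $1/R_i$. The others are silent with at least the conditional probability that the slot is idle. Therefore
$$E[V]\ge E\sum_{t\le v}c_t\mathbf 1\{\text{slot }t\text{ is idle}\}.$$
The $c_t$ are nonincreasing and $\sum_{t\le v}c_t=\Gamma$. By summation by parts, the sum on the right is at least $\delta\Gamma$ on $\mathcal E$.

Let $\mathcal G=\{G\le n/4,\ |A|\le3n\}$. Averaging over the state at time 0 gives
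$$E[V;\mathcal G]\ge\frac{\delta n}{4}\bigl(\delta-O(1/n)\bigr)-O(1)\ge\frac{\delta^2n}{5}. \tag{4}$$

*Step 3: these nodes then transmit often.* Condition on the state at time 0 and on $A$, within $\mathcal G$. Up to slot $2v$, the nodes of $A$ evolve as a network of at most $3n$ nodes, started with $R_i$ replaced by $\min\{R_i,2v\}$. Lemma 1(a) applies to this network with success probability at least $4^{-3n}$.

Put $K=2^{16n}$, $w=\omega(K)\ge2$ and $a=\lfloor v/(2w)\rfloor$. Consider the next $a$ attempts of a node after its first success.

- The windows used at stages below $K$ form initial segments of $(W_k)$. Their sum is at most $aw$.
- The windows used at later stages have expected sum at most $a\sum_{k\ge K}W_k\exp(-4^{-3n}k)$. This is at most $a$ when $n_0$ is large.

With probability at least $1/2$, these attempts therefore take at most $2aw\le v$ slots. Let $V'\le|A|$ count the nodes with at least $v/(2w)$ transmissions in slots $1,\dots,2v$. By (4), $E[V';\mathcal G]\ge\delta^2n/10$. Hence $\mathcal G\cap\{V'\ge\delta^2n/20\}$ has probability at least $\delta^2/60$.

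*Step 4: summing over scales.* On the last event, the average of $Z_t\mathbf 1\{Z_t\le3n\}$ over slots $1,\dots,2v$ is at least $\delta^2n/(80w)$. By (3),
$$E\Bigl[\frac{Z_1}{n};\,Z_1\le3n\Bigr]\ge\frac{\delta^4}{4800\,\omega(2^{16n})}.$$
Sum over the powers of two $n=2^i$ in $[n_0,N)$. The left sides add up to at most 6, so
$$\sum_{i:\,n_0\le2^i<N}\frac1{\omega(2^{2^{i+4}})}\le28800\,\delta^{-4}.$$
The full series diverges, so $N$ is bounded. ∎

*Proof of Theorem 1:* By Lemma 2, we may choose $\omega$ with $\omega(2^{2^i})=O(i\ln i)$. Apply Lemma 1(b) and Proposition 1. ∎

## V. STABILITY OF SATURATION THROUGHPUT

### A. The backoff function

For $j\ge2$, put
$$u_j=\lceil\ln^2j\rceil,\qquad m_j=\sum_{i=2}^ju_i^7,\qquad L_j=3^{m_j},\qquad H_j=3^{u_j^3}L_j .$$
Given a constant $j_0$, let $W_0,W_1,\dots$ be the sequence
$$2,\ \ H_{j_0},\underbrace{2,\dots,2}_{L_{j_0}},\ \ H_{j_0+1},\underbrace{2,\dots,2}_{L_{j_0+1}},\ \ \dots \tag{5}$$

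**Theorem 2:** If $j_0$ is a sufficiently large absolute constant, the windows (5) give $S_N\ge1/4$ for every $N\ge1$. They satisfy $\overline W(K)\le\exp(2(\ln\ln K)^{14})$ for large $K$. There is an $x_0$, independent of $N$, such that
$$P(X>x)\le\exp\Bigl(-4^{-N}x\,e^{-3(\ln\ln x)^{14}}\Bigr)\qquad(x\ge x_0).$$

A node at stage 0 is *fresh*. A node with window $H_j$ is a *sleeper of level $j$*. A node in one of the following $L_j$ stages is *active at level $j$*. An active node stays active until it succeeds, or until it uses up its $L_j$ attempts and becomes a sleeper of level $j+1$.

The idea is as follows. Many active nodes jam the channel, and a long jam sends them all to the next sleep. If jams of level $j$ were common, enough sleepers of level $j+1$ would wake during one of them to start a far longer jam. So no level can account for much of the time. The shares of the levels turn out to have a small sum, and most of the time no node is active.

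We first prove the delay bound. If stage $K-1$ has level $j>j_0$, then $K\ge L_{j-1}$ and $K\overline W(K)\le2H_j$. Hence $\overline W(K)\le2\cdot3^{u_j^7+u_j^3}$. Since $\ln K\ge j-2$, the bound on $\overline W$ follows. Lemma 1 now gives a stationary distribution. Taking $K=\lfloor xe^{-2(\ln\ln x)^{14}}\rfloor$ in (2) gives the tail bound.

For the throughput, let $Y_j(t)$ be the number of active nodes of level at least $j$. Put $b_{j_0}=1$, and $b_j=m_{j-1}$ for $j>j_0$.

**Proposition 2:** There is an absolute constant $C$ such that, if $j_0$ is large enough, then for all $N$ and all $j\ge j_0$,
$$P(Y_j\ge b_j,\ Y_{j+1}<b_{j+1})\le j^C3^{-u_j}.$$

Subsections B to E prove this.

### B. Notation and tools

Fix $j\ge j_0$ and drop the index from $u,m,L,H,b,Y$. Put
$$U=3^u,\qquad y_0=m-2u,\qquad y_1=m+3u.$$
We write $f\lesssim f'$ if $f\le j^Cf'$ for an absolute constant $C$. All estimates are for large $j$ and are uniform in $N$. Note that $U$ exceeds every fixed power of $j$, while $y_1$ and $\ln H$ are $o(j^2)$.

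The chain is stationary. The *rate* of a family of events is the upper limit of $1/n$ times their expected number in $n$ slots. For a stationary property of a time, this is its probability.

Nodes of level at least $j$ are *old*. All others, including fresh nodes, are *young*. A *wake-up* is a transmission by an old sleeper, and $Y$ increases only through wake-ups. Let $\lambda(t)=\sum1/R$, summed over old sleepers.

Let $D$ be the sum of the windows that precede $H_j$ in (5). Then $D=2$ if $j=j_0$, and $D\le2H_{j-1}$ otherwise. In both cases
$$D\le2\cdot3^{b+u^3}\le2\cdot3^{u^3-u^7}L. \tag{6}$$
We use three elementary facts.

**(F1)** If a young node exists at time $t$, there was a success in $(t-D,t]$.

**(F2)** The next slot contains a wake-up with probability between $1-e^{-\lambda}$ and $\lambda$. It contains two or more with probability at most $\lambda^2/2$.

**(F3)** Draw in advance the *pattern* of each active node, meaning the slots in which it would transmit if all its later windows were 2. The node follows its pattern while it stays active. Patterns are independent of each other and of the sleepers' counters.

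The probability $a_s$ that a pattern contains the $s$th next slot satisfies $a_1\in\{1/2,1\}$ and $a_{s+1}=1-a_s/2$. So $a_s\ge1/2$ and $|a_s-2/3|\le2^{-s}$. Among $y\ge1$ patterns, at most one contains that slot with probability at most $(y+1)2^{-y}$. If $s\ge j$ and $y\le j^3$, this probability is at most $4y3^{-y}$, and exactly one contains the slot with probability at least $3^{-y}$.

The next lemma says that an active node is not overtaken many times.

**Lemma 3:** Start from any state in which a given node is active. Count the successes in the next $H$ slots, stopping when this node ceases to be active. The count has mean at most $j^2/2$, and it reaches $j^5$ with probability at most $2^{-j^3}$.

*Proof:* See Appendix A. ∎

Within a slot, we process wake-ups first and then entries into sleep, one at a time.

**Lemma 4:** (a) Entries into the sleep of level $i$ that find at most $n$ sleepers of that level have rate at most $2(n+1)/H_i$.

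(b) Let $\gamma\ge1/H$. Time can be cut, at stopping times of rate $O(1/H)$, into *epochs* of length at most $H$. Each epoch is either *low*, with $\lambda\le2\gamma$ throughout, or *high*, with $\lambda\ge\gamma$ throughout. Its type is known when it starts.

*Proof:* See Appendix B. ∎

A *gap* is an interval of times $[t_1,t_2)$, where $t_1$ and $t_2$ are consecutive success slots. A *piece* is a nonempty intersection of a gap with an epoch. Times and pieces are called low or high according to their epoch.

In the next two subsections, fix an integer $z\in[b,y_0]$ and use the epochs with threshold
$$\gamma=\frac1{U(D+3^z)}\in\Bigl[\frac1H,\frac1U\Bigr]. \tag{7}$$

### C. Low epochs

**Lemma 5:** Low times with $Y=z$ have rate $\lesssim1/U$. If $z=y_0$, then low times with $y_0\le Y\le y_1$ have rate $\lesssim1/U$, and low pieces containing a time with $Y>y_1$ have rate $\lesssim3^{-y_1}$.

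*Proof:* Let $\pi_y$ be the rate of low times with $Y=y$. We claim that, for $1\le y\le y_1$,
$$\pi_y\lesssim D\gamma+3^y\bigl(\gamma\pi_{y-1}+\gamma^2+1/H\bigr). \tag{8}$$

First consider times at which a young node exists. Cut the low epochs at every wake-up. The resulting intervals have rate $O(\gamma)$. In each of them $Y$ is nonincreasing, so the times with $Y=y$ form one subinterval, during which the same nodes stay active. By Lemma 3, it contains at most $j^2$ successes on average. By (F1), it contains on average $\lesssim D$ times with a young node. This gives the term $D\gamma$.

Now take a low time $t$ with $Y=y$ and no young node. With probability at least $1-2j\gamma\ge1/2$, none of the present sleepers transmits in the next $j$ slots. Independently, with probability at least $3^{-y}$, exactly one of the $y$ patterns contains slot $t+j$. If both happen, $Y$ falls below $y$ by time $t+j$.

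Charge $t$ to the first such fall. Each fall is charged at most $j$ times. The number of falls charged from one epoch is at most one more than the number of passages from below $y$ to at least $y$ within that epoch. By (F2), these passages have rate at most $2\gamma\pi_{y-1}+2\gamma^2$. This proves (8).

Taking $y=z$ in (8) and using (7) gives $\pi_z\lesssim1/U$.

Now let $z=y_0$, so that $\gamma\le U/L$. Put $\eta=3^{4u-u^3}$. By (6) and (8), $\pi_1\le\eta$ and
$$\pi_y\le\eta+j^C3^y\gamma\,\pi_{y-1}\qquad(2\le y\le y_1).$$
The coefficient of $\pi_{y-1}$ is at most $1/2$ for $y\le y_0$. It is at most $U^5/2$ for the remaining $5u$ values. Hence
$$\pi_y\le2\eta\,U^{25u}\le U^{-4}\qquad(1\le y\le y_1).$$
This is the second assertion. It also shows that crossings of $y_1+\frac12$ within low epochs, in either direction, have rate
$$O\bigl(\gamma\pi_{y_1}+\gamma^2+1/H\bigr)\lesssim\frac1{U^3L}=3^{-y_1}. \tag{9}$$

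Call a success in slot $t$ *crowded* if $t$ is low and $Y(t)>y_1$. Let $\sigma$ be the rate of crowded successes. A low piece containing a time with $Y>y_1$ starts an epoch, contains a crossing, or starts with a crowded success. It remains to bound $\sigma$.

Discard the crowded successes $t$ for which $[t-j,t+j]$ contains an epoch boundary, a crossing, or two wake-ups. By (9) and (F2), these have rate $\lesssim3^{-y_1}$. For any other $t$, at least $y_1$ nodes are active throughout $[t-j,t+j]$. So at time $t-j$ there are $y_1$ active nodes with more than $j$ attempts left. There are two cases.

- There is no success in $(t-j,t)$. Select $y_1$ active nodes with more than $j$ attempts left, using only the state at time $t-j$. They follow their patterns through slot $t$. By (F3), this case has rate at most $4y_13^{-y_1}$.
- There is a success in $(t-j,t)$, which is then also crowded. By (F3), a crowded success is followed within $j$ slots by at most $j(y_1+1)2^{-y_1}\le1/2$ others on average. This case has rate at most $\sigma/2$.

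Hence $\sigma\lesssim3^{-y_1}$. ∎

### D. High epochs

**Lemma 6:** High times with $z\le Y\le y_1$ have rate $\lesssim1/U$. If $z=y_0$, then high pieces containing a time with $Y\ge y_0$ have rate $\lesssim3^{-y_1}$.

*Proof:* Put
$$T=j^4/\gamma,\qquad d=\lceil\log_3(UT)\rceil-z,\qquad\Delta=\lceil3^z/U\rceil .$$
Then $T\le2j^4L/U$. By (6), $u\le d\le2u^3$. Also $d\Delta\le T$ and $\gamma\Delta\ge3^{-d}$.

*Step 1: a long gap persists.* Call time $t$ *blocked* if $\lambda\ge\gamma$ at times $t-T,\dots,t-1$ and there is no success in $(t-T,t]$. Every node that woke in these slots is then still active. By (F2) and a Chernoff bound for a binomial variable of mean $j^4/2$,
$$P\bigl(t\text{ is blocked},\ Y(t)<j^3\bigr)\le2^{-j^3}. \tag{10}$$
By (10) and (F3), successes that immediately follow a blocked time have rate at most $1/H$.

Cut the high epochs again at these successes. Epochs still have rate $O(1/H)$, and the pieces are unchanged. Now every high piece longer than $T$ is the last piece of its epoch.

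*Step 2: $z$ active nodes can start a long gap.* A *trial* is the first time in a high piece at which $z$ old active nodes each have at least $L/2$ attempts left. We claim that, given the history up to a trial, its piece is the last of the epoch with probability at least $3^{-2d^2}$. We impose three conditions in turn.

First, we restrict the patterns of the $z$ nodes in the next $d\Delta$ slots. If $z\ge u$, we require at least two transmissions in each slot. By (F3), this fails with probability at most
$$j(z+1)2^{-z}+4zd/U\le1/2.$$
If $z<u$, then $\Delta=1$, and we require one given node to transmit in all $d$ slots. In both cases the condition has probability at least $2^{-d}$.

Second, we split these slots into $d$ intervals of length $\Delta$. We require a wake-up in each interval, unless the epoch has ended by the end of that interval. Given the patterns, this has probability at least
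$$(1-e^{-\gamma\Delta})^d\ge(3^{-d}/2)^d.$$
Under these two conditions, no success occurs in these slots while the epoch lasts. If the epoch ends, the piece is its last. Otherwise there are now $z+d$ active nodes, each with at least $T$ attempts left.

Third, we require that the next $T$ slots contain no success. By (F3), this fails with probability at most
$$j(z+d+1)2^{-z-d}+4(z+d)T3^{-z-d}\le1/2.$$
By Step 1, the piece is then the last of its epoch. The product of the three probabilities is at least $3^{-2d^2}$, which proves the claim. Each epoch has only one last piece, so trials have rate $O(3^{2d^2}/H)$.

*Step 3: pieces without a trial.* Call a success *exceptional* if some node that is active at that time stays active through $j^5$ further successes within $H$ slots. With $n$ active nodes, a success has probability at most $(n+1)2^{-n}$. By Lemma 3, exceptional successes have rate at most
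$$2^{-j^3}\max_n n(n+1)2^{-n}\le H^{-2}.$$
Discard all pieces of the epochs that contain one. From every other high epoch, discard the first $j^5+1$ pieces and the last piece. The discarded pieces have rate $\lesssim1/H$.

A remaining piece and its $j^5$ predecessors all start with a success and have length at most $T$. So any node that is active in this piece has been active for at most $(j^5+1)T\le L/2$ slots. If $Y\ge z$ somewhere in the piece, the piece therefore contains a trial. Thus
$$\text{high pieces containing a time with }Y\ge z\text{ have rate}\lesssim3^{2d^2}/H. \tag{11}$$

*Step 4: conclusion.* All times of a high piece after the first $T$ are blocked. By (10) and (11), high times with $z\le Y\le y_1$ have rate $\lesssim T3^{2d^2}/H$.

If $3^z\ge D$, then $d\le3u$, and this quantity is at most $3^{18u^2-u^3}$. If $3^z<D$, then $T\le U^2D$, and by (6) it is at most $2U^23^{8u^6-u^7}$. Both bounds are below $1/U$.

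For $z=y_0$ we are in the first case, so the bound in (11) is at most $3^{18u^2-u^3}/L\le3^{-y_1}$. ∎

### E. Proof of Proposition 2

Apply Lemmas 5 and 6 for each $z\in[b,y_0]$. This gives
$$P(b\le Y\le y_1)\lesssim1/U. \tag{12}$$
The case $z=y_0$ also bounds the rate $r$ of gaps containing a time with $Y>y_1$:
$$r\lesssim\frac1{U^3L}.$$

It remains to bound the rate of the set $\mathcal B$ of times with $Y>y_1$ and $Y_{j+1}<m$. Put $n^*=H_{j+1}/(UL)$, an integer.

*Times in $\mathcal B$ with at least $n^*$ sleepers of level $j+1$.* One of these sleepers transmits in the next slot with probability at least $1/(2UL)$.

Cut the gaps at the multiples of $L_{j+1}$. A node of level $j+1$ that wakes after the start of one of the resulting segments, and within it, stays active to its end. Since $Y_{j+1}<m$ on $\mathcal B$, each segment contains at most $m$ times of $\mathcal B$ that are followed by such a wake-up. The times under consideration therefore have rate at most
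$$2UL\cdot m\,(r+1/L_{j+1})\lesssim U^{-2}.$$

*Times in $\mathcal B$ with fewer than $n^*$ such sleepers.* Since $y_1>m$, some node is active at level exactly $j$. Within $2L$ slots, either the gap ends or this node enters the sleep of level $j+1$.

The first possibility accounts for a rate of at most $2Lr\lesssim U^{-3}$. In the second, the first entry into that sleep after the given time finds fewer than $n^*$ sleepers. By Lemma 4(a), such entries have rate at most $2/(UL)$. Each accounts for at most $2L$ times, which gives a rate of at most $4/U$.

Adding these bounds to (12) proves the proposition. ∎

### F. Throughput

*Proof of Theorem 2:* Only the throughput bound remains. We have $S_1=2/3$, so let $N\ge2$.

If some node is active, there is a largest $j$ with $Y_j\ge b_j$. By Proposition 2, for large $j_0$,
$$\varepsilon:=P(\text{some node is active})\le\sum_{j\ge j_0}j^C3^{-\ln^2j}\le\frac1{16}.$$
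Let $P_f$ be the probability that some node is fresh, and $P_s$ the probability that all nodes are asleep. Each success starts a visit to stage 0 of mean length $3/2$. So $P_f\le\frac32S_N$.

A period in which all nodes are asleep starts with a collision that involves an active node or at least two fresh nodes. Such periods have rate at most $\varepsilon+S_N/2$.

Measure time from the start of such a period. Let $\theta_i$ be the first transmission slot of node $i$, and let $\theta'\le\theta''$ be the two smallest of these. The period has length $\theta'$. It is followed by $\theta''-\theta'$ times at which a node is fresh. For every $t\ge1$,
$$P(\theta'\le t<\theta'')\ \ge\sum_{i:R_i>t}\frac t{R_i}\prod_{l\ne i}P(\theta_l>t)\ \ge\ t\,P(\theta'=t+1).$$
Summing over $t$ gives $E[\theta']\le E[\theta''-\theta']+1$. Hence $P_s\le P_f+\varepsilon+S_N/2$, and
$$1\le\varepsilon+P_f+P_s\le2\varepsilon+\tfrac72S_N .$$
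Therefore $S_N\ge1/4$. ∎

**Corollary 1:** Let $a>0$. Among backoff functions with all $W_k\ge2$, there is a throughput-stable one with $P(X>x)\le\exp(-c_Nx^a)$, for every $N$, some $c_N>0$ and all large $x$, if and only if $a<1$.

*Proof:* Combine Theorems 1 and 2. ∎

**Remark 2:** The mean field equations of [1], [2] for the attempt probability $\tau$ and the collision probability $P_c$ are
$$\tau=\frac2{1+(1-P_c)\sum_kP_c^kW_k},\qquad P_c=1-(1-\tau)^{N-1}.$$
For the windows (5), the series has radius of convergence 1. If $P_c$ stayed away from 1 along a sequence $N\to\infty$, then $\tau$ would stay away from 0, contradicting the second equation. So every sequence of solutions has $P_c\to1$, and the predicted throughput $N\tau(1-\tau)^{N-1}$ tends to 0. The true throughput is at least $1/4$. This does not contradict the theorems of [1], which concern increasing functions within the approximation.

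## VI. CONCLUSIONS

For saturated networks with arbitrary windows of size at least 2, stable throughput requires a heavy-tailed delay. Once non-monotone windows are allowed, it requires little more: all delay moments can be finite, and for each fixed $N$ the tail can be at most $\exp(-x^{1-o(1)})$.

We have not found the exact correction to the exponential tail. Our bounds leave the range between the factors $\ln\ln x$ and $e^{3(\ln\ln x)^{14}}$ open. We also do not treat windows of size 1. The constants in (5) are far too large for simulation, and the delay bound deteriorates exponentially in $N$. Whether the same mechanism works with practical parameters remains open.

## APPENDIX A: PROOF OF LEMMA 3

Call the given node *tagged*, and let $\theta$ be the slot in which it ceases to be active. For $2\le t\le H$, let $A_t$ be the event that $\theta>t-2$ and the tagged node makes an attempt in slot $t-1$ that is not the last of its level. An active node is never silent in two consecutive slots. So a success of another node in slot $t\le\theta$ requires $A_t$.

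Condition on the history up to time $t-2$ and on $A_t$. Every other transmission in slot $t-1$ collides. The other nodes therefore transmit in slot $t$ independently, with probabilities $p_i\le3/4$ by (1). The next window of the tagged node is 2 whether or not it succeeded, so it transmits in slot $t$ independently with probability $1/2$.

Put $I_t=\prod_i(1-p_i)$. The tagged node succeeds in slot $t$ with probability $I_t/2$. Another node succeeds with probability
$$\frac{I_t}2\sum_i\frac{p_i}{1-p_i}\le2I_t\ln\frac1{I_t}\le2I_t\ln H+\frac2H .$$

If $A_t$ holds and the tagged node succeeds in slot $t$, then $\theta\in\{t-1,t\}$. This happens for at most two values of $t$, so $E\sum_t\mathbf 1_{A_t}I_t\le4$. Including slot 1 and the tagged node's own success, the mean count is at most $8\ln H+4\le j^2/2$.

By Markov's inequality, the count reaches $j^2$ with probability at most $1/2$. Restarting after every $j^2$ successes gives the bound $2^{-j^3}$. ∎

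## APPENDIX B: PROOF OF LEMMA 4

(a) Mark the entries in question. At most $n+1$ marked entrants are asleep at once, because the last of them to enter found all the others. Each sleeps for at least $H_i/2$ slots on average. Little's law gives the bound.

(b) Start in low mode if $\lambda(0)<\gamma$, and in high mode otherwise. Switch to high when $\lambda>2\gamma$, and to low when $\lambda<\gamma$. Cut at every switch and at every multiple of $H$. It suffices to bound the rate of completed periods of low mode.

In each slot, $\lambda$ is updated first by the countdown of the present sleepers and then by the entries. In the countdown, a term $1/R$ with $R\ge2$ becomes $1/(R-1)$ with probability $(R-1)/R$ and vanishes otherwise. A term with $R=1$ vanishes. So the countdown does not increase $\lambda$ in conditional mean. An entry at level $i\ge j$ adds $1/H_i$.

In each period of low mode, follow these updates and stop as soon as $\lambda$ exceeds $2\gamma$. A completed period gains at least $\gamma$, and an unfinished one loses at most $\gamma$.

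Every sleeper of level $i$ contributes at least $1/H_i$ to $\lambda$. So each entry counted at level $i$ finds at most $2\gamma H_i$ sleepers of that level. By (a) and $\gamma H_i\ge1$, these entries have rate at most $6\gamma$. Taking expectations of the total gain shows that completed periods of low mode have rate at most
$$6\sum_{i\ge j}\frac1{H_i}\le\frac{12}H .\qquad ∎$$
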